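\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb, geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\ind}{ind}

\title[Complexity lower bounds for Dunkl processes with drift]{Complexity lower bounds for the central limit theorem for Dunkl processes with drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Voit proved a central limit theorem, at time $t\to\infty$, for Dunkl processes with drift $\lambda$ and start in $tx$, where $x$ and $\lambda$ are close to each other inside a Weyl chamber. He conjectured that this assumption can be weakened. For positive multiplicities and regular drift, we determine for every $x$ which linear functionals of the process satisfy this theorem.

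Our main result is that this criterion cannot be tested efficiently unless $\mathrm P=\mathrm{NP}$. For the root systems $A_{N-1}$, any fixed multiplicity $k>0$, and the drift $(1,\ldots,N)$, it is $\Theta_2^p$-complete to decide from $x$ whether the sum of two fixed coordinates is asymptotically normal. In the same setting, with regular integer starting points of polynomial size, it is NP-hard to approximate the Dunkl kernel within a factor $N^{\Omega(N)}$. Moreover, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the process at polynomially large times, even with total variation error $1-1/N$.
\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask how far the central limit theorem (CLT) of Voit \cite{V2} for Dunkl processes with drift and time-dependent starting points can be extended. We first find its range of validity for linear functionals of the process. We then construct starting points for which the validity of the CLT encodes the maximum independent sets of an arbitrary graph. This gives complexity lower bounds for the CLT, for Dunkl kernels, and for the simulation of the processes.

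We begin with some notation; see \cite{R2} for the background. Let $R\ne\emptyset$ be a reduced root system in $\mathbb R^N$ with positive subsystem $R_+$, reflections $\sigma_\alpha$, reflection group $W$, and closed Weyl chamber $C$. By a chamber we mean one of the closed sets $gC$, $g\in W$. A vector is regular if it lies in the interior of a chamber, and $x^+$ is the unique point of $Wx\cap C$. \emph{Throughout, the $W$-invariant multiplicity $k$ is positive on all roots.} Put
$$\gamma:=\sum_{\alpha\in R_+}k(\alpha),\qquad w_k(y):=\prod_{\alpha\in R_+}|\langle\alpha,y\rangle|^{2k(\alpha)},\qquad c_k^{-1}:=\int_{\mathbb R^N}e^{-\|y\|^2/2}w_k(y)\,dy.$$
The Dunkl kernel $f=E_k(\,\cdot\,,y)$ is the analytic solution of
\begin{equation}\label{eigen}
T_\xi f(x):=\partial_\xi f(x)+\sum_{\alpha\in R_+}k(\alpha)\langle\alpha,\xi\rangle\frac{f(x)-f(\sigma_\alpha x)}{\langle\alpha,x\rangle}=\langle\xi,y\rangle f(x)\qquad(\xi\in\mathbb R^N)
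\end{equation}
with $f(0)=1$, and $J_k(x,y):=|W|^{-1}\sum_{g\in W}E_k(x,gy)$ is the Bessel function. We use the following facts from \cite{D,R1,R2}.
\begin{enumerate}
\item $E_k(x,y)=E_k(y,x)=E_k(gx,gy)$ and $E_k(sx,y)=E_k(x,sy)$ for $g\in W$, $s\in\mathbb R$.
\item $E_k(x,y)=\int e^{\langle x,z\rangle}\,d\mu_y(z)$ with a probability measure $\mu_y$ on the convex hull of $Wy$.
\item For $u,v\in\mathbb R^N$,
\begin{equation}\label{repro}
c_k\int_{\mathbb R^N}e^{-\|y\|^2/2}E_k(u,y)E_k(v,y)w_k(y)\,dy=e^{(\|u\|^2+\|v\|^2)/2}E_k(u,v).
\end{equation}
\end{enumerate}
The following processes were studied in \cite{V1,V2}.

\begin{definition}
The Dunkl process $(X_t^{\lambda,x})_{t\ge0}$ with drift $\lambda\in C$ and start in $x\in\mathbb R^N$ is the Feller process with the transition densities
\begin{equation}\label{density}
y\longmapsto \frac{c_k\,e^{-\|\lambda\|^2t/2}}{t^{\gamma+N/2}}\,e^{-(\|x\|^2+\|y\|^2)/(2t)}\,\frac{E_k(x/t,y)E_k(y,\lambda)}{E_k(x,\lambda)}\,w_k(y).
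\end{equation}
Replacing $E_k$ by $J_k$ and $c_k$ by $|W|c_k$ gives the Bessel process with drift $\lambda$ on $C$.
\end{definition}

By Theorem 1.5 of \cite{V2}, $(X_t^{\lambda,tx}-t(x+\lambda))/\sqrt t$ tends in distribution to $N(0,I_N)$ if $x,\lambda$ lie in the interior of $C$ and $\|x-\lambda\|$ is less than the larger of their distances to $\partial C$. It is conjectured there that less is needed, and Example 2.5 of \cite{V2} shows that some assumption is necessary. The right condition involves the following notions; the number $n(x,y)$ is taken from \cite{DH}.

\begin{definition}
A chain for $(x,y)\in\mathbb R^N\times\mathbb R^N$ is a sequence $\sigma_1,\ldots,\sigma_n$ of $n\ge0$ reflections in $W$ such that $\sigma_n\cdots\sigma_1x$ and $y$ lie in a common chamber. Let $n(x,y)$ be the length of a shortest chain, and let
$$R(x,y):=\{\alpha\in R_+:\ n(\sigma_\alpha x,y)<n(x,y)\}.$$
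\end{definition}

\begin{theorem}\label{criterion}
Let $x\in\mathbb R^N$ and $\lambda\in C$ be such that $x^++\lambda$ is regular, as is always the case for regular $\lambda$. Let $\xi\in\mathbb R^N\setminus\{0\}$. If $\xi$ is orthogonal to $R(x,\lambda)$, then
\begin{equation}\label{clt}
\frac{\langle\xi,\,X_t^{\lambda,tx}-t(x+\lambda)\rangle}{\sqrt t}\longrightarrow N(0,\|\xi\|^2)\quad\text{in distribution as }t\to\infty.
\end{equation}
Otherwise, no centering and scaling of $\langle\xi,X_t^{\lambda,tx}\rangle$ leads to a nondegenerate normal limit.
\end{theorem}

Thus, for regular $x^++\lambda$, the whole vector satisfies the CLT of \cite{V2} if and only if $x$ and $\lambda$ lie in a common chamber. One might hope for an equally simple condition for a single coordinate or the sum of two. Our main result shows that there is none, unless $\mathrm P=\mathrm{NP}$.

Consider $R=A_{N-1}$ with $R_+=\{e_j-e_i:i<j\}$, so that $W=S_N$ and $C=\{x_1\le\dots\le x_N\}$. Put
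$$\rho:=(1,2,\ldots,N).$$
Recall that $\Theta_2^p$ is the class of decision problems which can be solved in polynomial time with one round of parallel queries to an NP oracle. It contains NP and coNP. Completeness refers to polynomial-time many-one reductions.

\begin{theorem}\label{main}
Fix $k>0$ and let $R=A_{N-1}$. Consider either of the cases
\begin{enumerate}
\item[\rm(a)] $\lambda=\rho$ and $\xi=e_2+e_3$;
\item[\rm(b)] $\lambda=(1,2,2,3,\ldots,N-1)$ and $\xi=e_2$.
\end{enumerate}
Then the following problem is $\Theta_2^p$-complete: given $N\ge4$ and $x\in\{1,\ldots,N\}^N$ with $x^++\lambda$ regular, decide whether the CLT \eqref{clt} holds.
\end{theorem}

In particular, unless $\mathrm{NP}=\mathrm{coNP}$, neither the validity nor the failure of \eqref{clt} always has a certificate which can be checked in polynomial time. The two cases are as small as possible. The drift in (b) lies on just one wall, while for $\lambda=\rho$ and $\xi=e_i$ the CLT holds exactly when $x_i=x_i^+$. The problem is also easy for all $\xi$ if both $x$ and $\lambda$ are regular; see the remarks after Lemma \ref{cycles}.

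At finite times the difficulty is present even for regular $x$ and $\lambda$. Let $\mathcal X_{N,c}$ be the set of vectors in $\{1,\ldots,N^c\}^N$ with distinct coordinates. We normalize the total variation distance to have values in $[0,1]$.

\begin{theorem}\label{finite}
There are absolute constants $\epsilon>0$ and $c_0$ such that the following holds for $R=A_{N-1}$, every fixed $k>0$, and every fixed integer $c\ge c_0$.
\begin{enumerate}
\item[\rm(a)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes $E_k(x,\rho)$ within a factor $N^{\epsilon cN}$ for all $N$ and $x\in\mathcal X_{N,c}$.
\item[\rm(b)] Let $t=N^{c-7}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the chamber containing $X_t^{\rho,x}$ with total variation error at most $1-1/N$ for all $N$ and $x\in\mathcal X_{N,c}$.
\end{enumerate}
\end{theorem}

Part (a) includes $k=1$, where the Harish-Chandra--Itzykson--Zuber formula makes the symmetrized kernel elementary:
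$$J_1(x,\rho)=e^{x_1+\dots+x_N}\prod_{i<j}\frac{e^{x_j}-e^{x_i}}{x_j-x_i}.$$
By \eqref{harnack} below, this product approximates $E_1(x,\rho)$ on $\mathcal X_{N,c}$ within the factor $N^{(c+3)N}$ for $N\ge3$. Hence, for $k=1$, part (a) is optimal up to the value of $\epsilon$. Theorems \ref{main} and \ref{finite} are worst-case statements as the rank varies; for a fixed root system, Theorem \ref{criterion} is a finite test.

The link between the processes and shortest chains is the next limit relation, which holds for all root systems. Put
$$\delta(x,y):=\langle x^+,y^+\rangle-\langle x,y\rangle.$$
It is well known that $\delta\ge0$, with equality exactly when $x$ and $y$ lie in a common chamber. Define $a(x,y)>0$ recursively by $a(x,y):=1$ if $n(x,y)=0$, and otherwise by
\begin{equation}\label{recursion}
\delta(x,y)\,a(x,y)=\sum_{\alpha\in R(x,y)}k(\alpha)\,a(\sigma_\alpha x,y).
\end{equation}

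\begin{proposition}\label{kernel}
For all $x,y\in\mathbb R^N$,
$$\lim_{t\to\infty}t^{n(x,y)}\frac{E_k(tx,y)}{E_k(tx^+,y^+)}=a(x,y).$$
For fixed $x$, the convergence is locally uniform and the limit is continuous on the set of regular $y$.
\end{proposition}

For Bessel processes the combinatorics disappears. As a by-product we obtain the following CLT, which was expected in Section 2 of \cite{V2}.

\begin{corollary}\label{bessel}
Let $x,\lambda\in C$ with $x+\lambda$ regular, and let $Y_t$ be the position at time $t$ of the Bessel process with drift $\lambda$ and start in $tx$. Then $(Y_t-t(x+\lambda))/\sqrt t\to N(0,I_N)$ in distribution.
\end{corollary}

We now compare these results with earlier work. Asymptotics of $E_k$ inside one chamber are due to R\"osler and de Jeu \cite{RdJ}, and Langen \cite{L} gave upper bounds which are uniform up to the walls. Sharp estimates across chambers were found for dihedral groups in \cite{AT} and for $A_2$ in \cite{GS}. Closest to our analytic part is the paper of Dziuba\'nski and Hejna \cite{DH}, who bound the Dunkl heat kernel by sums over chains. For $y\in Wx$, the exponent in Proposition \ref{kernel} follows from their Theorem 1.1. The identity \eqref{euler} and the idea of iterating it are taken from there; we need a version with explicit dependence on $N$.

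On the combinatorial side, $n(x,\rho)$ is the least number of swaps which sort a string with repeated letters. Amir, Hartman, Kapah, Levy and Porat \cite{AHKLP} related this kind of distance to cycle decompositions of Eulerian digraphs and proved that it is NP-hard. Lemma \ref{cycles} adapts their correspondence, and Lemma \ref{gap} is a gap version of their theorem. Our reductions start from results in \cite{HSV} and \cite{PY,ALMSS}, which are stated where they are used. We are not aware of earlier hardness results for these CLTs, or for the approximation and sampling problems in Theorem \ref{finite}.

Section 2 contains all proofs. It ends with an example in which the constant $a(x,y)$ counts Latin squares.

\section{Proofs of the main results}

We start with Proposition \ref{kernel}, for an arbitrary root system. With $\kappa:=\min_\alpha k(\alpha)$ we put
$$B(x,y):=\frac{\gamma+2\|x\|\|y\|}{\kappa}\ge1,\qquad H(x,y):=(N+2\gamma)\log B(x,y),$$
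$$\Phi(x,y):=\frac{d}{ds}\log E_k(sx,y)\Big|_{s=1}=\Phi(y,x).$$
Every element of $W$ is a product of at most $N$ reflections in $W$ (Carter's lemma \cite{C}), so $n(x,y)\le N$. Also, $E_k(x,y)=E_k(x^+,y^+)$ whenever $\delta(x,y)=0$, by property (1).

\begin{lemma}\label{basic}
For all $x,y\in\mathbb R^N$ and $\beta\in R_+$,
\begin{gather}
\sum_{\alpha\in R_+}k(\alpha)E_k(\sigma_\alpha x,y)=\bigl(\gamma+\Phi(x,y)-\langle x,y\rangle\bigr)E_k(x,y),\label{euler}\\
\langle x^+,y^+\rangle-H(x,y)\le\Phi(x,y)\le\langle x^+,y^+\rangle,\label{phi}\\
E_k(\sigma_\beta x,y)\le\frac{\gamma+\delta(x,y)}{\kappa}\,E_k(x,y)\le B(x,y)E_k(x,y).\label{harnack}
\end{gather}
\end{lemma}

\begin{proof}
For regular $x$, \eqref{euler} is \eqref{eigen} with $\xi=x$, and it extends by continuity. Let $M:=\langle x^+,y^+\rangle$. By property (2), the function $s\mapsto\log E_k(sx,y)$ is convex, vanishes at $0$, and has its derivative in $[-\|x\|\|y\|,M]$. Hence
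\begin{equation}\label{convex}
\log E_k(x,y)\le\Phi(x,y)\le M.
\end{equation}
All terms on the left of \eqref{euler} are positive, so \eqref{harnack} follows.

Now put $r:=2\|x\|\|y\|$ and $F(s):=sM-\log E_k(sx^+,y^+)$. Then $F'\le r$. Moreover, the positivity of \eqref{euler} at $(sx^+,y^+)$ gives $sF'(s)=sM-\Phi(sx^+,y^+)\le\gamma$ for $s>0$. Therefore
$$F(1)\le\int_0^1\min\Bigl(r,\frac\gamma s\Bigr)ds\le\int_0^1\frac{2\gamma r}{\gamma+sr}\,ds=2\gamma\log\Bigl(1+\frac r\gamma\Bigr)\le2\gamma\log B(x,y).$$
Applying \eqref{harnack} along a shortest chain, we get $E_k(x,y)\ge B(x,y)^{-N}E_k(x^+,y^+)$. Thus $\log E_k(x,y)\ge M-H(x,y)$, and \eqref{convex} yields \eqref{phi}.
\end{proof}

\begin{lemma}\label{chain}
Let $\emptyset\ne S\subset Wx$ and $\Delta>H(x,y)$ be such that $\delta(u,y)\ge\Delta$ for all $u\in Wx\setminus S$. Let $l$ be the least number of reflections needed to move $x$ into $S$. Then
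$$B(x,y)^{-l}\min_{u\in S}E_k(u,y)\le E_k(x,y)\le\Bigl(\frac{\gamma}{\gamma+\Delta-H(x,y)}\Bigr)^{l}\max_{u\in S}E_k(u,y).$$
\end{lemma}

\begin{proof}
The functions $B(\,\cdot\,,y)$ and $H(\,\cdot\,,y)$ are constant on $Wx$, so the lower bound follows from \eqref{harnack}. Let $\theta<1$ be the fraction in the upper bound. For $u\in Wx\setminus S$, \eqref{euler} and \eqref{phi} give
$$E_k(u,y)\le\theta\max_{\alpha\in R_+}E_k(\sigma_\alpha u,y).$$
Start in $x$ and pass to a maximizing neighbor as long as the current point is outside $S$. The values of $E_k(\,\cdot\,,y)$ increase strictly, so this walk reaches $S$. It needs at least $l$ steps to do so.
\end{proof}

\begin{proof}[Proof of Proposition \ref{kernel}]
For $u\in Wx$ put $q_t(u):=E_k(tu,y)/E_k(tx^+,y^+)$. This equals $1$ if $n(u,y)=0$. As $H(tx,y)=O(\log t)$, Lemma \ref{chain} applies for large $t$ with $S=\{tu:u\in Wx,\ \delta(u,y)=0\}$ and $\Delta$ a fixed positive multiple of $t$. It gives $q_t(u)=O(t^{-n(u,y)})$ for all $u\in Wx$. By \eqref{euler} and \eqref{phi},
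$$\bigl(t\,\delta(u,y)+O(\log t)\bigr)q_t(u)=\sum_{\alpha\in R_+}k(\alpha)\,q_t(\sigma_\alpha u).$$
For $n(u,y)\ge1$ we multiply this by $t^{n(u,y)-1}$. The terms with $\alpha\notin R(u,y)$ tend to $0$, and the others have $n(\sigma_\alpha u,y)=n(u,y)-1$. The limit now follows from \eqref{recursion} by induction on $n(u,y)$.

In the interior of a chamber, $n(u,\cdot\,)$ is constant, and $\delta(u,\cdot\,)$ is linear and either positive or identically zero. Hence all estimates are locally uniform there, and $a(x,\cdot\,)$ is continuous.
\end{proof}

We next prove Theorem \ref{criterion}. The following moment bounds will be used again for Theorem \ref{finite}.

\begin{lemma}\label{moments}
For $t>0$, $x\in\mathbb R^N$, and $\lambda\in C$, the random variable $X=X_t^{\lambda,x}$ satisfies
\begin{align}
\mathbb E\|X-x-t\lambda\|^2&\le t\bigl(N+2\gamma+4\|x\|\|\lambda\|\bigr),\label{m1}\\
\mathbb E\|X^+-x^+-t\lambda\|^2&\le t\bigl(N+2\gamma+2H(x,\lambda)\bigr),\label{m2}\\
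\mathbb E\,\frac{J_k(X,\lambda)}{E_k(X,\lambda)}&=\frac{J_k(x,\lambda)}{E_k(x,\lambda)}.\label{m3}
\end{align}
\end{lemma}

\begin{proof}
Put $u:=x/\sqrt t$, $v:=\sqrt t\lambda$, and $Y:=X/\sqrt t$. By \eqref{density}, the density of $Y$ is the normalized integrand of \eqref{repro}. Using \eqref{repro} with $gv$ instead of $v$ and averaging over $g\in W$, we obtain \eqref{m3}.

By property (2) we may differentiate \eqref{repro} under the integral. Applying $T_\xi$ in the variable $u$ gives $\mathbb EY=u+v$, since the Gaussian factor on the right is $W$-invariant. Replacing $u$ by $su$, or $v$ by $sv$, and differentiating at $s=1$, we find
$$\mathbb E\bigl(\Phi(u,Y)+\Phi(v,Y)\bigr)=\|u\|^2+\|v\|^2+2\Phi(u,v)=:A.$$
The substitution $y\mapsto sy$ in the integral and differentiation at $s=1$ give
$$\mathbb E\|Y\|^2=N+2\gamma+A.$$
Hence $\mathbb E\|Y-u-v\|^2=N+2\gamma+2(\Phi(u,v)-\langle u,v\rangle)$, and \eqref{m1} follows from \eqref{phi}. The upper bound in \eqref{phi} also shows that $\mathbb E\langle Y^+,u^++v\rangle\ge A$. Therefore
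$$\mathbb E\|Y^+-u^+-v\|^2\le N+2\gamma-A+\|u^++v\|^2=N+2\gamma+2\bigl(\langle u^+,v\rangle-\Phi(u,v)\bigr).$$
As $H(u,v)=H(x,\lambda)$, the lower bound in \eqref{phi} proves \eqref{m2}.
\end{proof}

\begin{lemma}\label{mixture}
Let $\lambda\in C$ and let $\zeta:=x^++\lambda$ be regular. Let $\mathcal A$ be the set of $z\in W\zeta$ which minimize $n(x,z)+n(\lambda,z)$, and let $(p_z)_{z\in\mathcal A}$ be the probability vector proportional to $a(x,z)a(\lambda,z)$. Then the total variation distance between the law of $X_t^{\lambda,tx}$ and
$$\sum_{z\in\mathcal A}p_z\,N(tz,tI_N)$$
tends to $0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Choose a closed ball $U$ of positive radius around $\zeta$ in the interior of $C$. By \eqref{m2}, $X_t^{\lambda,tx}/t$ lies in $\bigcup_{g\in W}gU$ with probability tending to $1$. For $y\in U$ put
$$\psi_t(y):=e^{-t\langle\zeta,y\rangle}E_k(tx^+,y)E_k(t\lambda,y)w_k(y).$$
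For $v\in\{x^+,\lambda\}$, \eqref{eigen} says that
$$\nabla_y\log E_k(tv,y)-tv=-\sum_{\alpha\in R_+}\frac{k(\alpha)\,\alpha}{\langle\alpha,y\rangle}\Bigl(1-\frac{E_k(tv,\sigma_\alpha y)}{E_k(tv,y)}\Bigr).$$
The quotients of kernels lie in $[0,\gamma/\kappa]$ by \eqref{harnack}. Thus $\log\psi_t$ is Lipschitz on $U$, uniformly in $t$.

Let $z=g\zeta$. By \eqref{density}, the density of $X_t^{\lambda,tx}/t$ at $y\in gU$ is
$$K_t\,e^{-t\|y-z\|^2/2}\cdot\frac{\psi_t(y^+)}{\psi_t(\zeta)}\cdot\frac{E_k(tx,y)}{E_k(tx^+,y^+)}\cdot\frac{E_k(t\lambda,y)}{E_k(t\lambda,y^+)},$$
where $K_t$ depends neither on $y$ nor on $g$. Substitute $y=z+\eta/\sqrt t$ and write this as $K_t\,t^{-n(x,z)-n(\lambda,z)}F_{t,z}(\eta)$, with $F_{t,z}(\eta):=0$ for $y\notin gU$. By Proposition \ref{kernel} and the Lipschitz bound,
$$F_{t,z}(\eta)\longrightarrow a(x,z)a(\lambda,z)e^{-\|\eta\|^2/2},$$
and $F_{t,z}$ is bounded by a fixed multiple of $e^{-\|\eta\|^2/2}$ for large $t$. So the convergence holds in $L^1$. Since the total mass of these finitely many pieces tends to $1$, the lemma follows.
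\end{proof}

In the situation of Example 2.5 of \cite{V2}, where $N=1$ and $x<0<\lambda$, the set $\mathcal A$ consists of $\lambda+|x|$ and $-\lambda-|x|$, with weights proportional to $\lambda$ and $|x|$.

\begin{proof}[Proof of Theorem \ref{criterion}]
Let $n:=n(x,\lambda)$. For a shortest chain $\sigma_1,\ldots,\sigma_n$ for $(x,\lambda)$ put
$$z_j:=\sigma_j\cdots\sigma_1x+\sigma_{j+1}\cdots\sigma_n\lambda\qquad(0\le j\le n).$$
Then $z_j=\sigma_jz_{j-1}$, and the two summands of $z_j$ lie in a common chamber. Hence $z_j\in W\zeta$ and $n(x,z_j)+n(\lambda,z_j)\le n$. Conversely, let $z\in W\zeta$. Choose products $g$ and $h$ of $n(x,z)$ and $n(\lambda,z)$ reflections such that $gx$ and $h\lambda$ lie in the unique chamber of $z$. Then $z=gx+h\lambda$, and the resulting factorization of $h^{-1}g$ is a chain for $(x,\lambda)$. It follows that the minimum in Lemma \ref{mixture} is $n$, and that $\mathcal A$ consists of the points $z_j$ of all shortest chains.

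By definition, $\alpha\in R(x,\lambda)$ means that some shortest chain begins with $\sigma_\alpha$. Because
$$\sigma_j\sigma_{j-1}\cdots\sigma_1=(\sigma_j\sigma_{j-1}\sigma_j)\cdots(\sigma_j\sigma_1\sigma_j)\,\sigma_j,$$
this holds if and only if $\sigma_\alpha$ occurs anywhere in some shortest chain.

If $\xi\perp R(x,\lambda)$, then all these reflections fix $\xi$. So $\langle\xi,z\rangle=\langle\xi,x+\lambda\rangle$ for all $z\in\mathcal A$, and Lemma \ref{mixture} gives \eqref{clt}. Otherwise, some shortest chain has $\sigma_1=\sigma_\alpha$ with $\langle\alpha,\xi\rangle\ne0$. Since $z_0$ is regular, $z_1-z_0$ is a nonzero multiple of $\alpha$. Hence $\langle\xi,X_t^{\lambda,tx}\rangle/t$ tends to a finitely supported law with at least two atoms. The convergence of types theorem then excludes nondegenerate normal limits.
\end{proof}

\begin{proof}[Proof of Corollary \ref{bessel}]
We have $|W|^2J_k(x,y)J_k(y,\lambda)=\sum_{g,h\in W}E_k(gx,hy)E_k(hy,\lambda)$. By \eqref{density}, the law of $Y_t$ is therefore a convex combination of the laws of $(X_t^{\lambda,tgx})^+$, $g\in W$. By Lemma \ref{mixture}, the total variation distance of each of these laws from $N(t(x+\lambda),tI_N)$ tends to $0$.
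\end{proof}

From now on let $R=A_{N-1}$. Digraphs may have loops and multiple arcs. A digraph $D$ is balanced if in-degree and out-degree agree at every vertex. A decomposition of $D$ is a partition of its arcs into directed closed trails, and $\nu(D)$ is the largest possible number of trails. A closed trail which visits a vertex twice can be split. Thus a maximum decomposition consists of cycles, that is, of closed trails without repeated vertices.

For $x\in\mathbb R^N$ and $\lambda\in C$ we define a balanced digraph $\Gamma(x,\lambda)$. Its vertices are the distinct values $x_i$ and disjoint copies $\overline{\lambda_i}$ of the distinct values $\lambda_i$. Its $2N$ arcs are
$$r_i:\ x_i\to\overline{\lambda_i}\qquad\text{and}\qquad s_i:\ \overline{\lambda_i}\to x_i^+\qquad(1\le i\le N).$$

\begin{lemma}\label{cycles}
We have $n(x,\lambda)=N-\nu(\Gamma(x,\lambda))$. For $i<j$, the root $e_j-e_i$ belongs to $R(x,\lambda)$ if and only if $r_i$ and $r_j$ lie on the same cycle of some maximum decomposition of $\Gamma(x,\lambda)$.
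\end{lemma}

\begin{proof}
Call $\pi\in S_N$ admissible for $x$ if $(x_{\pi(1)},\ldots,x_{\pi(N)})$ and $\lambda$ lie in a common chamber. This means that there is some $\tau\in S_N$ with $(x_{\pi(i)},\lambda_i)=(x^+_{\tau(i)},\lambda_{\tau(i)})$ for all $i$. Equivalently, the successor rule $r_i\mapsto s_{\tau(i)}\mapsto r_{\pi(i)}$ defines a decomposition. All decompositions have this form, and the trails correspond to the cycles of $\pi$. The least number $\ell(\pi)$ of transpositions with product $\pi$ is $N$ minus the number of cycles of $\pi$. This proves the first claim.

Let $\sigma=(i\,j)$. The admissible permutations for $\sigma x$ are the $\sigma\pi$ with $\pi$ admissible for $x$. Moreover, $\ell(\sigma\pi)=\ell(\pi)-1$ if $i,j$ lie on the same cycle of $\pi$, and $\ell(\sigma\pi)=\ell(\pi)+1$ otherwise. This proves the second claim.
\end{proof}

If $x$ and $\lambda$ are both regular, then $\Gamma(x,\lambda)$ is a disjoint union of cycles, and $R(x,\lambda)$ can be read off at once. If $\lambda=\rho$, then $r_i$ is always followed by $s_i$. The cycle through $r_i$ then contains no other $r_j$ exactly when $x_i=x_i^+$. This explains the easy cases mentioned after Theorem \ref{main}.

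Every balanced digraph $D$ with $N$ arcs and no isolated vertices can be encoded as a starting point. Number its vertices by $1,2,\ldots$, and number its arcs so that their heads are nondecreasing. Let $x(D)\in\{1,\ldots,N\}^N$ be the list of their tails. Since $D$ is balanced, $x(D)^+$ is the list of their heads. Hence \emph{$\Gamma(x(D),\rho)$ is $D$ with the $i$-th arc subdivided into $r_i$ and $s_i$ for each $i$.}

We now come to the construction. Let $G$ be a simple graph with $m$ edges, no isolated vertices, and independence number $\ind(G)$. We first define a digraph $D_0$. Its $3m$ vertices are the edges $f$ of $G$ and the pairs $(v,f)$ with $v\in f$. For each vertex $v$ of $G$ we join the pairs $(v,f)$ by a directed cycle $Z_v$, which is a loop if $v$ has degree $1$. We also add all arcs $(v,f)\to f$ and $f\to(v,f)$. All in- and out-degrees in $D_0$ are equal to $2$.

The digraph $D(G)$ has two vertices $w',w''$ for each vertex $w$ of $D_0$, and one further vertex $o$. Its arcs are
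$$w'\to w'',\quad w'\to o,\quad o\to w''\quad\text{for each vertex $w$ of $D_0$,}$$
$$w_1''\to w_2'\quad\text{for each arc $w_1\to w_2$ of $D_0$.}$$
It is balanced and has $15m$ arcs. Each $Z_v$ lifts to a cycle $\tilde Z_v$ of $D(G)$ of twice the length.

\begin{lemma}\label{gadget}
We have $\nu(D(G))=4m+\ind(G)$. For a vertex $p$ of $G$, the cycle $\tilde Z_p$ belongs to every maximum decomposition of $D(G)$ if and only if $p$ belongs to every maximum independent set of $G$.
\end{lemma}

\begin{proof}
A decomposition into cycles has exactly $3m$ cycles through $o$. A cycle which avoids $o$ and meets $w'$ or $w''$ uses the arc $w'\to w''$. So the families of arc-disjoint cycles avoiding $o$ correspond to the packings of $D_0$, by which we mean families of vertex-disjoint cycles. Each such family extends to a decomposition into cycles, since the remaining arcs form a balanced digraph. Hence $\nu(D(G))-3m$ is the maximum size of a packing, and the packings which occur in maximum decompositions are exactly the maximum packings.

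An independent set $I$ gives a packing of size $m+|I|$. Take the $Z_v$ with $v\in I$, and for each edge $f$ take the cycle $f\to(v,f)\to f$ with some endpoint $v\notin I$.

Conversely, consider a packing. Let $V_0$ be the set of all $v$ for which it contains $Z_v$, and let $m_0$ be the number of edges inside $V_0$. Every other cycle of the packing contains some vertex $f$, and hence a pair $(v,f)$ with $v\notin V_0$. So the packing has at most $|V_0|+m-m_0$ cycles. Deleting an endpoint of each of the $m_0$ edges leaves an independent set $I\subset V_0$ with $|I|\ge|V_0|-m_0$.

Thus the maximum size of a packing is $m+\ind(G)$. The two constructions also turn a maximum independent set without $p$ into a maximum packing without $Z_p$, and conversely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The question whether $n(y,\lambda)\le l$ is in NP. Asking it in parallel for $0\le l\le N$ and $y\in\{x\}\cup\{\sigma_\alpha x:\alpha\in R_+\}$ determines $R(x,\lambda)$. By Theorem \ref{criterion}, both problems lie in $\Theta_2^p$.

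Hemaspaandra, Spakowski and Vogel \cite{HSV} proved that it is $\Theta_2^p$-complete to decide whether a given vertex $v$ of a given graph $G_0$ lies in some vertex cover of minimum size. This property is equivalent to $\ind(G_0-v)=\ind(G_0)$. Attach a new vertex $p$ to $v$ by an edge $f$. In the new graph, the largest independent sets with $p$ have size $1+\ind(G_0-v)$, and those without $p$ have size $\ind(G_0)$. So the answer for $(G_0,v)$ is yes exactly when $p$ lies in every maximum independent set. This remains true after deleting all isolated vertices; call the resulting graph $G$.

Put $w:=(p,f)$. Then $\tilde Z_p$ is the cycle $w'\to w''\to w'$. The only other arcs at $w'$ are $f''\to w'$ and $w'\to o$, and the only other arc into $w''$ is $o\to w''$. By Lemma \ref{gadget}, it suffices to construct $x$ such that \eqref{clt} is equivalent to
\begin{equation}\label{forced}
\tilde Z_p\ \text{ belongs to every maximum decomposition of }D(G).
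\end{equation}

(a) Give $w''$ and $w'$ the numbers $1$ and $2$, and let the first four arcs be
$$o\to w'',\qquad w'\to w'',\qquad w''\to w',\qquad f''\to w'.$$
Take $x:=x(D(G))$. By Theorem \ref{criterion} and Lemma \ref{cycles}, \eqref{clt} holds for $\xi=e_2+e_3$ if and only if, in every maximum decomposition, the cycles through the arcs $2$ and $3$ contain no arcs other than these two. This is \eqref{forced}.

(b) Form a balanced digraph $D'$ from $D(G)$ by deleting $w'$ and inserting a loop at $w''$ and an arc $f''\to o$. Give $w''$ and $o$ the numbers $1$ and $2$, and let the first three arcs be
$$o\to w'',\qquad w''\to w'',\qquad f''\to o.$$
Take $x:=x(D')$. Then $x^+=(1,1,2,\ldots)$, so $x^++\lambda$ is regular. The digraph $\Gamma(x,\lambda)$ arises from $D'$ by subdividing all arcs and identifying the midpoints of the arcs $2$ and $3$. If we call this merged vertex $w'$, we see that $\Gamma(x,\lambda)$ is a subdivision of $D(G)$, in which $\tilde Z_p$ consists of $r_2$ and $s_2$. By Theorem \ref{criterion} and Lemma \ref{cycles}, \eqref{clt} holds for $\xi=e_2$ if and only if, in every maximum decomposition, the cycle through $r_2$ contains no other $r_j$. This is again \eqref{forced}.

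In both cases $x$ is computed from $(G_0,v)$ in polynomial time.
\end{proof}

We finally turn to Theorem \ref{finite}. Here we need a gap of linear size.

\begin{lemma}\label{gap}
There is an absolute constant $\epsilon_0>0$ such that, given $N$, $x\in\{1,\ldots,N\}^N$, and an integer $L$, it is NP-hard to distinguish $n(x,\rho)\le L$ from $n(x,\rho)\ge L+\epsilon_0N$.
\end{lemma}

\begin{proof}
By \cite{PY,ALMSS} there are constants $d$ and $\eta>0$ with the following property. Given a graph $G$ with vertex set $V$ and degrees at most $d$, and an integer $l$, it is NP-hard to distinguish $\ind(G)\ge l$ from $\ind(G)\le l-\eta|V|$. We may delete isolated vertices and lower $l$ accordingly. For $x:=x(D(G))$ we have $N=15m\le8d|V|$, and $n(x,\rho)=11m-\ind(G)$ by Lemmas \ref{cycles} and \ref{gadget}. Take $L:=11m-l$ and $\epsilon_0:=\eta/(8d)$.
\end{proof}

The next lemma shows that $n(x,\rho)$ can be estimated from two values of the kernel at regular points, or from a single observation of the process.

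\begin{lemma}\label{estimate}
Fix $k>0$ and an integer $b\ge10$, and let $N$ be sufficiently large in terms of $k$ and $b$. For $x\in\{1,\ldots,N\}^N$ put $u:=N^bx+\rho$ and $t:=N^{b-5}$. Then $u\in\mathcal X_{N,b+2}$, and
\begin{equation}\label{ratio}
\Bigl|\log_N\frac{E_k(u^+,\rho)}{E_k(u,\rho)}-b\,n(x,\rho)\Bigr|\le8N.
\end{equation}
Moreover, with probability at least $1-200/N^2$, the chamber $gC$ of $X_t^{\rho,u}$ satisfies
\begin{equation}\label{sample}
x\in gC\qquad\text{and}\qquad\ell(g)\le n(x,\rho)+22N/b.
\end{equation}
\end{lemma}

\begin{proof}
Put $T:=N^b$ and $n:=n(x,\rho)$. Clearly $u\in\mathcal X_{N,b+2}$. We have $\kappa=k$, $\gamma=kN(N-1)/2$, and $\|x\|,\|\rho\|\le N^{3/2}$. For large $N$ it follows that
\begin{equation}\label{size}
B(y,\rho)\le N^{b+4}\quad\text{and}\quad H(y,\rho)\le N^3\qquad\text{whenever }\|y\|\le2TN^{3/2}.
\end{equation}
This applies in particular to $y=u$.

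Let $S:=\{gu:\ g\in W,\ gx=x^+\}$. As $u$ is regular, exactly $n$ transpositions are needed to move $u$ into $S$. Since $x_i<x_j$ implies $u_i<u_j$, we have $u^+=g_0u$ with $g_0x=x^+$. Therefore
$$\delta(gu,\rho)=T\,\delta(gx,\rho)+\langle g_0\rho-g\rho,\rho\rangle\qquad(g\in W).$$
The last term has modulus at most $N^3$, and $\delta(gx,\rho)$ is a nonnegative integer which vanishes exactly for $gx=x^+$. So $\delta(\,\cdot\,,\rho)\le N^3$ on $S$, and $\delta(\,\cdot\,,\rho)\ge T-N^3$ on $Wu\setminus S$.

Any two points of $S$ are joined within $S$ by at most $N$ transpositions which fix $x^+$. By the first inequality in \eqref{harnack}, each of these changes $E_k(\,\cdot\,,\rho)$ by a factor of at most $N^4$. Hence all values of $E_k(\,\cdot\,,\rho)$ on $S$ are within a factor $N^{4N}$ of $E_k(u^+,\rho)$. Lemma \ref{chain} with $\Delta=T-N^3$ and \eqref{size} now give
$$N^{-(b+4)n-4N}\le\frac{E_k(u,\rho)}{E_k(u^+,\rho)}\le N^{-(b-3)n+4N},$$
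which implies \eqref{ratio}. The same lemma gives $E_k(gu,\rho)\le N^{4N}E_k(u^+,\rho)$ for all $g\in W$. For $Q(y):=J_k(y,\rho)/E_k(y,\rho)$ we thus have
$$Q(u)\le N^{bn+12N}.$$

Now let $X:=X_t^{\rho,u}$. For large $N$, the right hand sides of \eqref{m1} and \eqref{m2} are at most $9tTN^3$ and $3tN^3$. By Lemma \ref{moments} and Markov's inequality, the three estimates
$$\|X-u-t\rho\|<T/4,\qquad\|X^+-u^+-t\rho\|<t/4,\qquad Q(X)\le N^{bn+13N}$$
fail with probabilities at most $144/N^2$, $48/N^2$, and $N^{-N}$ respectively. Assume that all three hold.

The first gives $\|X-Tx\|<T/2$. Hence $x_i<x_j$ implies $X_i<X_j$, so $x$ lies in the chamber $gC$ of $X$. It also shows that \eqref{size} applies to $y=X$. The second shows that any two coordinates of $X$ differ by at least $t/2$. Swapping an inverted pair of coordinates of a point $y\in WX\setminus\{X^+\}$ therefore increases $\langle y,\rho\rangle$ by at least $t/2$, and so $\delta(y,\rho)\ge t/2$. Lemma \ref{chain} with $S=\{X^+\}$ and $\Delta=t/2$ yields
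$$E_k(X,\rho)\le(N^3/t)^{\ell(g)}E_k(X^+,\rho),\qquad\text{and thus}\qquad Q(X)\ge N^{(b-8)\ell(g)-N}.$$
Together with the third estimate and $\ell(g)\le N$, this gives $b\,\ell(g)\le bn+22N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Put $\epsilon:=\epsilon_0/8$. Choose $c_0\ge12$ such that, for all $c\ge c_0$ and $b:=c-2$,
$$\frac{8+2\epsilon c}{b}<\frac{\epsilon_0}{3}\qquad\text{and}\qquad\frac{22}{b}<\epsilon_0.$$
Let $(x,L)$ be an instance of the problem in Lemma \ref{gap}. Instances with bounded $N$ can be solved directly, so we may use Lemma \ref{estimate}. The vectors $u$ and $u^+$ there lie in $\mathcal X_{N,c}$.

(a) By \eqref{ratio}, approximations of $E_k(u,\rho)$ and $E_k(u^+,\rho)$ within the factor $N^{\epsilon cN}$ determine $n(x,\rho)$ up to an error less than $\epsilon_0N/3$. This distinguishes the two cases of Lemma \ref{gap}.

(b) Run the assumed sampler with the starting point $u$. Accept if its output $gC$ satisfies $x\in gC$ and $\ell(g)<L+\epsilon_0N$. This can be checked in polynomial time by counting the cycles of $g$. Since $x\in gC$ implies $n(x,\rho)\le\ell(g)$, we never accept if $n(x,\rho)\ge L+\epsilon_0N$. If $n(x,\rho)\le L$, then by \eqref{sample} we accept with probability at least
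$$\Bigl(1-\frac{200}{N^2}\Bigr)-\Bigl(1-\frac1N\Bigr)\ge\frac1{2N}\qquad(N\ge400).$$
With $2N$ independent repetitions this probability exceeds $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

The lower bounds above come from the exponent $n(x,y)$ in Proposition \ref{kernel}. The constant $a(x,y)$ contains a classical counting problem as well.

\begin{example}
Let $D$ have three classes $V_1,V_2,V_3$ of $q$ vertices each, numbered in this order, and all arcs from $V_1$ to $V_2$, from $V_2$ to $V_3$, and from $V_3$ to $V_1$. Then $N=3q^2$. The maximum decompositions of $D$ are those into $q^2$ triangles, and these correspond bijectively to the Latin squares of order $q$. Let $\mathcal L_q$ be their number.

Let $x^0_i,\lambda^0_i\in\{1,2,3\}$ be the classes of the tail and the head of the $i$-th arc. For $\eta>0$ put $x^\eta:=x^0+\eta\,x(D)$ and $\lambda^\eta:=\lambda^0+\eta\rho$. We claim that
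$$\lim_{\eta\downarrow0}\ \lim_{t\to\infty}\ t^{2q^2}\frac{E_k(tx^\eta,\lambda^\eta)}{E_k(t(x^\eta)^+,\lambda^\eta)}=\Bigl(\frac{3k^2}{4}\Bigr)^{q^2}\mathcal L_q.$$

Indeed, $\Gamma(x^\eta,\lambda^\eta)$ is the subdivision of $D$, so $n(x^\eta,\lambda^\eta)=2q^2$. By Proposition \ref{kernel}, the inner limit is $a(x^\eta,\lambda^\eta)$. By \eqref{recursion}, this is a sum over all shortest chains of products of factors $k/\delta$. The proof of Lemma \ref{cycles} shows that a shortest chain consists of a Latin square and a shuffle of minimal factorizations of the associated $q^2$ disjoint $3$-cycles.

Fix the Latin square. As $\eta\downarrow0$, each $\delta$ tends to the sum of the corresponding quantities for the individual triangles, and this sum is positive until all triangles are sorted. Since every step affects just one triangle, the limiting recursion is solved by the product of the solutions for the triangles. For one triangle we have $\delta((3,1,2),(1,2,3))=3$, and the three transpositions lead to $\delta=1,1,4$. Each triangle therefore contributes $\frac k3\bigl(k+k+\frac k4\bigr)=\frac{3k^2}4$, which proves the claim.
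\end{example}

\end{document}
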